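# THE SHARP GROWTH RATE OF THE CONTINUATION PATH IN QUADRATIC PROGRAMMING WITH UNIT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite continuation algorithm of Madsen, Nielsen, and Pınar for strictly convex quadratic programs with unit bounds is built on a path that is divided into pieces by sign vectors. For $m$ variables and a Hessian of condition number at most $\kappa$, the largest possible number of sign vectors, and of pieces, is shown to be $2^{\rho m+O(\log^2 m)}$ uniformly in $\kappa$, where $\rho=((\kappa-1)/(\kappa+1))^2$. With no restriction on $\kappa$, the largest number of sign vectors is of order $2^m$, whereas unequal bounds allow $3^{m-1}$ for every $\kappa>1$. The same exponent $\rho m$, with error $O(\log m\,\log(\kappa m))$, is obtained for the worst-case number of segments of a Lasso path whose Gram matrix has condition number at most $\kappa$.

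**Key words.** bound constrained quadratic programming, continuation, Huber function, path complexity, Kantorovich inequality, Lasso

**AMS subject classifications.** 90C20, 90C31, 90C60

## 1. Introduction.

Let $Q$ be a symmetric positive definite matrix of order $m\ge2$, and let $d\in\mathbb R^m$. Our subject is the problem

[BCQP]
$$\min_y\ -d^Ty+\tfrac12y^TQy\quad\text{subject to}\quad-\mathbf 1\le y\le\mathbf 1 .$$

Madsen, Nielsen, and Pınar [8] solve it by smoothing the $\ell_1$ term of its dual with Huber's function and driving the threshold $\gamma$ down. In the primal variables, their solution path consists of the minimizers $y(\gamma)$ of

[PBCQP]
$$\min_y\ -d^Ty+\tfrac12y^T(Q+\gamma I)y\quad\text{subject to}\quad-\mathbf 1\le y\le\mathbf 1 .$$

Each point of the path has a sign vector in $\{-1,0,1\}^m$, which records the bounds with nonzero multipliers. It is proved in [8] that this vector is constant for small $\gamma$, and that the solution of [BCQP] can then be recovered by extrapolation. The argument starts from the finiteness of the set of sign vectors. It does not say how many of the $3^m$ candidates the path may visit before it settles.

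We determine how far this count can be reduced. Let $N(m,\kappa)$ be the largest number of distinct sign vectors on one path, over all $d$ and all $Q$ of spectral condition number at most $\kappa$. Throughout,
$$\rho=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
This is the Kantorovich ratio, familiar as the convergence factor of steepest descent. The contributions of the paper are the following.

**P0.** There is an absolute constant $C$ such that, for all $m\ge2$ and $\kappa\ge1$,
$$2^{\lceil\rho m\rceil-1}\le N(m,\kappa)\le 2^{\rho m+C\log^2m}.$$
The largest number of pieces obeys bounds of the same form (Theorems 3.2 and 4.1, Corollary 4.1).

**P1.** Every path has $O(2^m)$ sign vectors, whatever the conditioning. This order is attained when $\kappa\ge m$ (Theorem 2.1, Corollary 4.1).

**P2.** Both upper bounds depend on the bounds being equal. Suitable constraints $|y_i|\le u_i$ give $3^{m-1}$ sign vectors for every $\kappa>1$ (Theorem 5.1).

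**P3.** For the Lasso with a Gram matrix of condition number at most $\kappa$, the largest number of linear segments is $2^{\rho m+O(\log m\,\log(\kappa m))}$ (Theorem 5.2).

For example, the worst case is $2^{m/9+o(m)}$ for $\kappa=2$ and $2^{m/4+o(m)}$ for $\kappa=3$. The upper bounds need no nondegeneracy assumption and do not involve the bit length of the data.

These are statements about the path. They apply to any method that traces it piece by piece, as Clark and Osborne [1] do for Huber's estimator. They are not lower bounds on the number of Newton steps in [8], where one reduction of $\gamma$ may skip many pieces.

Exponentially long parametric paths have a long history. Murty [10] gave a line that crosses all complementary cones of a triangular matrix, and Fathi [2] obtained exponential examples for complementary pivoting with symmetric positive definite matrices. Gärtner, Jaggi, and Maria [3] constructed exponential paths for support vector machines. The result closest to ours is that of Mairal and Yu [9], who showed that the worst-case Lasso path has exactly $(3^m+1)/2$ segments. None of these results prescribes the condition number. By P3, a Lasso path as long as that of [9] requires $\log\kappa=\Omega(m/\log m)$.

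In the other direction, Pang and Chandrasekaran [11] gave conditions under which parametric pivoting takes a linear number of steps. Li and Singer [7] proved a polynomial bound for randomly perturbed Lasso data. We are not aware of an earlier determination of the worst-case exponential rate, as a function of $\kappa$, for either path.

We borrow three ideas. Our example contains a rescaled and symmetrized form of Murty's matrix. The observation that a variable is nearly degenerate close to a change of its sign is used in [7]. Lemma 3.1 adapts a standard proof of the Kantorovich inequality [4, 6].

Section 2 gives the basic properties of the path and the bound $O(2^m)$. Section 3 proves the upper bound in P0, and section 4 constructs the matching example. Unequal bounds and the Lasso are treated in section 5, and section 6 concludes.

## 2. The path and its difference quotients.

Unmarked norms are Euclidean. Scaling $Q$ and $d$ by a common positive factor only rescales $\gamma$. In sections 2 and 3 we therefore assume that the spectrum of $Q$ lies in $[1,\kappa]$.

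**2.1. Sign vectors and pieces.** For $\gamma\ge0$, the minimizer $y(\gamma)$ and its multiplier $\mu(\gamma)$ form the unique solution of
$$(Q+\gamma I)y+\mu=d,\tag{2.1}$$
$$|y_i|\le1,\qquad \mu_i>0\Rightarrow y_i=1,\qquad \mu_i<0\Rightarrow y_i=-1\qquad(1\le i\le m).\tag{2.2}$$
Any two pairs $(y,\mu)$ and $(\tilde y,\tilde\mu)$ satisfying (2.2) obey
$$(y_i-\tilde y_i)(\mu_i-\tilde\mu_i)\ge0\qquad(1\le i\le m).\tag{2.3}$$

The residual of [8], to which Huber's function [5] is applied, is $r=Qy-d=-(\gamma y+\mu)$. The sign vector of [8] has entry $\operatorname{sign}r_i$ if $|r_i|>\gamma$, and entry $0$ otherwise. It is therefore
$$s(\gamma)=-\operatorname{sign}\mu(\gamma).$$
A *piece* is a maximal subinterval of $(0,\infty)$, possibly a point, on which $s(\gamma)$ is constant. The path is nonlinear, so one sign vector may occur on several pieces.

LEMMA 2.1. *Each sign vector occurs on at most $2m^2+1$ pieces.*

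*Proof.* Fix $s$ and let $F=\{i:s_i=0\}$. Set $y_i=-s_i$ for $i\notin F$ and $\mu_F=0$, and solve (2.1) for the remaining unknowns. Then $s(\gamma)=s$ exactly when $-1\le y_i\le1$ for $i\in F$ and $s_i\mu_i<0$ for $i\notin F$.

After multiplication by $\det(Q_{FF}+\gamma I)>0$, these are at most $2m$ polynomial inequalities in $\gamma$, each of degree at most $m$. The polynomials that are not identically zero have at most $2m^2$ roots in all. Hence the solution set has at most $2m^2+1$ components. ∎

**2.2. Difference quotients.** For distinct $a,b\ge0$, in either order, define
$$v(a,b)=(1+a)\,\frac{y(a)-y(b)}{b-a},\qquad w(a,b)=\frac{\mu(a)-\mu(b)}{b-a},\qquad M_a=\frac{Q+aI}{1+a}.\tag{2.4}$$
The spectrum of $M_a$ lies in $[1,\kappa]$. Put $L=\sqrt{\kappa m}$.

LEMMA 2.2. *The vectors $v=v(a,b)$ and $w=w(a,b)$ satisfy*
$$M_av+w=y(b),\qquad v_iw_i\ge0\quad(1\le i\le m),\tag{2.5}$$
$$\|v\|\le L,\qquad\|w\|\le L.\tag{2.6}$$
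*In particular, $y$ and $\mu$ are continuous. If $a<b$, then*
$$\|y(a)-y(b)\|^2\le\|y(a)\|^2-\|y(b)\|^2.\tag{2.7}$$

*Proof.* Subtracting (2.1) at $b$ from (2.1) at $a$, and using (2.3), gives (2.5). Multiplication by $v^T$ yields
$$\|v\|^2\le v^TM_av\le v^Ty(b),$$
so $\|v\|\le\sqrt m$. Multiplication by $w^TM_a^{-1}$ yields $w^TM_a^{-1}w\le w^TM_a^{-1}y(b)$. By the Cauchy–Schwarz inequality,
$$\|w\|^2/\kappa\le w^TM_a^{-1}w\le y(b)^TM_a^{-1}y(b)\le m.$$
Finally, for $a<b$ the inequality $v^Ty(b)\ge0$ reads $(y(a)-y(b))^Ty(b)\ge0$, which is equivalent to (2.7). ∎

**2.3. A bound independent of the condition number.** Inequality (2.7) is a standard property of Tikhonov regularization. On the cube it has a strong consequence. Near a vertex the path has little room left to move, while far from the vertices many variables are away from their bounds.

THEOREM 2.1. *For every $\kappa$, we have $N(m,\kappa)\le1683\cdot2^m$.*

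*Proof.* For a given $\gamma$, arrange the numbers $1-|y_i(\gamma)|$ as $g_1\ge\dots\ge g_m$. The *type* of $\gamma$ is the largest $j$ with $g_j\ge j^{-2}$, or $0$ if there is none. If $\gamma$ has type $j$, then
$$D(\gamma):=m-\|y(\gamma)\|^2\le j+2\sum_{l>j}l^{-2}<j+4 .$$
By (2.7), $\|y(a)-y(b)\|^2\le|D(a)-D(b)|$ for all $a$ and $b$.

Two path points of type $0$ are thus less than $2$ apart. Among such points no variable attains both of its bounds, so they have at most $2^m$ sign vectors.

For $j\ge1$, split $[0,j+4)$ into $(j+4)j^4$ half-open intervals of length $j^{-4}$. Group the points of type $j$ by the interval that contains $D(\gamma)$. Two points of one group are less than $j^{-2}$ apart. Fix one point of the group. At least $j$ of its variables are at distance $j^{-2}$ or more from their bounds, and these have sign $0$ throughout the group. Every other variable attains at most one bound. The group therefore has at most $2^{m-j}$ sign vectors.

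Summing, we obtain
$$N(m,\kappa)\le2^m\Big(1+\sum_{j\ge1}(j+4)j^42^{-j}\Big)=2^m(1+1082+4\cdot150).\qquad∎$$

## 3. The upper bound.

We cut the parameter axis into intervals on each of which at most $\lceil\rho m\rceil$ signs change. The following constants are used:
$$k=\lceil\rho m\rceil,\qquad \eta=\frac1{6L^2},\qquad R=\lceil(3L)^9\rceil .$$

**3.1. Idle variables.** Call an index $i$ *idle for $(a,b)$* if
$$|y_i(b)|\ge1-\eta,\qquad|v_i(a,b)|\le\eta,\qquad|w_i(a,b)|\le\eta .$$
Such a variable is near a bound, and neither it nor its multiplier shows much net change between $a$ and $b$. The next lemma is the source of the exponent $\rho$.

LEMMA 3.1. *At most $k$ indices are idle for any pair $(a,b)$.*

*Proof.* Let $u=M_av=y(b)-w$ and $\phi_i=(u_i-v_i)(u_i-\kappa v_i)$. Then
$$\sum_i\phi_i=v^T(M_a-I)(M_a-\kappa I)v\le0.\tag{3.1}$$
If $i$ is idle, then $|u_i|\ge1-2\eta$, and so
$$\phi_i\ge(1-3\eta)\big(1-(2+\kappa)\eta\big)>1-(5+\kappa)\eta\ge1-1/m .$$

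Put $\tau=(\kappa-1)^2/(4\kappa)$. We claim that $\phi_i\ge-\tau$ for every $i$. Minimizing over $v_i$ shows that $\phi_i\ge-\tau u_i^2$. If $\phi_i<0$, then $u_i$ lies strictly between $v_i$ and $\kappa v_i$, so $u_i$ and $v_i$ are nonzero and have the same sign. Since $v_iw_i\ge0$, it follows that $|u_i|\le|u_i+w_i|=|y_i(b)|\le1$. This proves the claim.

If $n\ge1$ indices are idle, (3.1) now gives $n(1-1/m)<\tau(m-n)$. Hence $(1+\tau)n<\tau m+1$. Since $\tau/(1+\tau)=\rho$, we get $n<\rho m+1$, that is, $n\le k$. ∎

**3.2. Contacts in a window.** A *window* is a compact parameter interval $\Omega$ such that
$$\|y(a)-y(b)\|^2\le1/R\qquad\text{for all }a,b\in\Omega .$$
Fix a window. A *contact* of the index $i$ is a point $c\in\Omega$ with $|y_i(c)|=1$ and $\mu_i(c)=0$. The contacts of $i$ form a closed set $Z_i$, which need not be finite. For a point $a\in\Omega$ and an interval $J\subseteq\Omega$, put
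$$\ell_i(a)=\operatorname{dist}(a,Z_i),\qquad T(J)=\{i:Z_i\cap J\ne\emptyset\},$$
with $\ell_i=\infty$ if $Z_i$ is empty.

If $i\notin T(J)$, then $J$ is covered by the three disjoint, relatively open sets on which $\mu_i>0$, $\mu_i<0$, and $|y_i|<1$. It therefore lies in one of them. Thus $s_i$ is constant on $J$, and so is at least one of $y_i$ and $\mu_i$.

If $Z_i\ne\emptyset$, then $y_i$ stays within $R^{-1/2}\le\eta$ of one bound $\sigma_i\in\{-1,1\}$ throughout $\Omega$. Hence, on $\Omega$,
$$|y_i|\ge1-\eta,\qquad\sigma_i(\sigma_i-y_i)\ge0,\qquad\sigma_i\mu_i\ge0,\qquad(\sigma_i-y_i)\mu_i=0.\tag{3.2}$$
Applying (2.6) to $a\in\Omega$ and a nearest contact gives
$$(1+a)|y_i(a)-\sigma_i|\le L\,\ell_i(a),\qquad|\mu_i(a)|\le L\,\ell_i(a).\tag{3.3}$$

We identify two situations in which contacts force indices to be idle.

LEMMA 3.2. *For distinct $a,b\in\Omega$, at most $k$ indices satisfy*
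$$\max\{\ell_i(a),\ell_i(b)\}\le|b-a|/R .$$

*Proof.* We may assume $a<b$. For such an index, apply (3.3) at both points and use $1+a\le1+b$. This bounds $|v_i(a,b)|$ and $|w_i(a,b)|$ by $2L/R\le\eta$. By (3.2) the index is idle, and Lemma 3.1 applies. ∎

LEMMA 3.3. *Let $a\in\Omega$, and let $J\subseteq\Omega$ be an interval not containing $a$. Suppose that every index $i$ is of one of the following kinds:*

- *near: $R\,\ell_i(a)\le|b-a|$ for all $b\in J$;*
- *far: $|b-a|<\ell_i(a)$ for all $b\in J$.*

*Then $|T(J)|\le k$.*

*Proof.* Write $v(b)=v(a,b)$ and $w(b)=w(a,b)$. We first show that these vectors are almost constant on $J$. For near indices put
$$\bar v_i(b)=(1+a)\frac{\sigma_i-y_i(b)}{b-a},\qquad\bar w_i(b)=-\frac{\mu_i(b)}{b-a}.$$
For far indices put $\bar v_i=v_i$ and $\bar w_i=w_i$. By (3.3),
$$|v_i(b)-\bar v_i(b)|\le L/R,\qquad|w_i(b)-\bar w_i(b)|\le L/R\qquad(b\in J).\tag{3.4}$$

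Take $b,b'\in J$, and let $\Delta$ denote the value at $b$ minus the value at $b'$. A far index has no contact in the interval spanned by $a$ and $J$. Either $v_i$ or $w_i$ then vanishes on $J$, so $\Delta\bar v_i\,\Delta\bar w_i=0$.

For a near index, (3.2) gives $\bar v_i\bar w_i=0$ at both $b$ and $b'$. Since $b-a$ and $b'-a$ have the same sign, it also gives
$$\bar v_i(b)\bar w_i(b')\le0,\qquad\bar v_i(b')\bar w_i(b)\le0 .$$
Consequently $\Delta\bar v^T\Delta\bar w\ge0$.

By (3.4), the vectors $\Delta v-\Delta\bar v$ and $\Delta w-\Delta\bar w$ have norm at most $2\sqrt m\,L/R\le2L^2/R\le L$. By (2.6), $\Delta v$ and $\Delta w$ have norm at most $2L$. It follows that
$$\Delta v^T\Delta w\ge-10L^3/R .$$
From (2.5) we have $M_a\Delta v+\Delta w=\Delta y$, whence
$$\Delta v^TM_a\Delta v+2\Delta v^T\Delta w+\Delta w^TM_a^{-1}\Delta w=\Delta y^TM_a^{-1}\Delta y\le1/R .$$
Therefore
$$\|\Delta v\|^2+\|\Delta w\|^2\le\frac{\kappa(1+20L^3)}R\le\frac{21L^5}R\le\frac{\eta^2}4.\tag{3.5}$$

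Now fix $b\in J$. An index $i\in T(J)$ has a contact $b'\in J$, so it is near and $\bar v_i(b')=\bar w_i(b')=0$. By (3.4) and (3.5), both $|v_i(b)|$ and $|w_i(b)|$ are at most $L/R+\eta/2\le\eta$. All indices of $T(J)$ are thus idle for the same pair $(a,b)$, and Lemma 3.1 completes the proof. ∎

**3.3. Subdividing a window.** The two lemmas allow us to halve the excess of $|T(J)|$ over $k$ at polynomial cost in $\kappa m$.

LEMMA 3.4. *Let $J_0\subseteq\Omega$ be an open interval with $|T(J_0)|\le k+e$, where $e\ge1$ is an integer. By deleting finitely many points, $J_0$ can be cut into at most $3mR^2$ open intervals $J$ with $|T(J)|\le k+\lfloor e/2\rfloor$.*

*Proof.* Put $n=k+\lfloor e/2\rfloor+1$. We may assume $|T(J_0)|\ge n$. Let $h(\gamma)$ be the $n$th smallest of the numbers $\ell_i(\gamma)$, $i\in T(J_0)$. The function $h$ is continuous, so it has a minimizer $a$ on the closure of $J_0$.

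Cut $J_0$ at those of the points
$$a\pm j\,\ell_i(a)/R,\qquad j=0,1,\dots,R^2,\quad Z_i\ne\emptyset,$$
that it contains. This leaves at most $2mR^2+2\le3mR^2$ open intervals. Let $J$ be one of them. It contains none of the points $a$, $a\pm\ell_i(a)$, $a\pm R\ell_i(a)$. Hence either Lemma 3.3 applies and gives $|T(J)|\le k$, or some index $i$ satisfies
$$\ell_i(a)<|b-a|<R\,\ell_i(a)\qquad\text{for all }b\in J .$$

In the second case fix $b\in J$. The length of $J$ is at most $\ell_i(a)/R<|b-a|/R$. If $|T(J)|\ge n$, then
$$h(a)\le h(b)\le|b-a|/R .$$
So $n$ indices of $T(J_0)$ have a contact within $|b-a|/R$ of $a$, and $n$ have one within that distance of $b$. The two sets share at least $2n-(k+e)\ge k+1$ indices, which contradicts Lemma 3.2. Hence $|T(J)|<n$. ∎

THEOREM 3.1. *At most $2^{k+2}(3mR^2)^{1+\log_2m}$ sign vectors occur in a window.*

*Proof.* Start with the interior of the window and $e=m$. After $1+\lfloor\log_2m\rfloor$ rounds of Lemma 3.4, we have at most $K=(3mR^2)^{1+\log_2m}$ open intervals $J$, each with $|T(J)|\le k$.

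On such an interval, $s_i$ is constant for $i\notin T(J)$, and $s_i\in\{0,-\sigma_i\}$ for $i\in T(J)$. Including the endpoints, we count at most $2^kK+K+1\le2^{k+2}K$ sign vectors. ∎

THEOREM 3.2. *There is an absolute constant $C$ such that $N(m,\kappa)\le2^{\rho m+C\log^2m}$ for all $m\ge2$ and $\kappa\ge1$.*

*Proof.* If $\kappa\ge m$, then
$$m-\rho m=\frac{4\kappa m}{(\kappa+1)^2}<4,\tag{3.6}$$
and Theorem 2.1 gives the result.

Let $\kappa<m$. Since $y^T\mu\ge0$, equation (2.1) gives $\|y(\gamma)\|\le\|d\|/(1+\gamma)$. Thus $s(\gamma)=0$ for $\gamma\ge\|d\|$. By Lemma 2.2, the function $\|y(\gamma)\|^2$ is continuous and nonincreasing, with values in $[0,m]$. So $[0,\|d\|]$ is a union of at most $mR$ compact intervals on each of which it varies by at most $1/R$. These are windows by (2.7). Since $\log R=O(\log m)$, the result follows from Theorem 3.1. ∎

## 4. The matching example.

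We let about $\rho m$ variables run through all subsets of their upper bounds. The remaining variables stay free. Their motion cancels almost all of the direct effect of $\gamma$ on the first group, as the case of near equality in Lemma 3.1 suggests.

**4.1. A folding system.** Let $\pi_i$ be the projection of $\mathbb R$ onto a closed interval $C_i$. Given $t\in\mathbb R$ and $\beta,e\in\mathbb R^n$, the equations
$$z_i=t-\beta_i-2\sum_{j<i}\pi_j(z_j)+e_i\qquad(1\le i\le n)\tag{4.1}$$
determine a vector $z=z(t,e)$. Part (a) below is a version of Murty's example [10] that tolerates errors. Part (b) is needed in section 5.

LEMMA 4.1. (a) *Let $C_i=[0,\infty)$ and $\beta_i=2^{-i}$. For each of the $2^n$ strict sign patterns there is a $t\in(0,1)$ such that $z(t,e)$ has that pattern whenever $\|e\|_\infty\le2^{-n-2}/n$.*

(b) *Let $C_i=[-3^{-i},3^{-i}]$ and $\beta_i=1$. Prescribe for each $i$ whether $z_i$ lies to the left of $C_i$, in its interior, or to its right. There is a $t\in(0,2)$ such that $z(t,e)$ has these positions for all sufficiently small $e$.*

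*Proof.* Subtracting consecutive equations gives
$$z_{i+1}=z_i-2\pi_i(z_i)+\beta_i-\beta_{i+1}+e_{i+1}-e_i .$$
The map $x\mapsto x-2\pi_i(x)$ is continuous with slopes $\pm1$. By induction,
$$\|z(t,e)-z(t,0)\|_\infty\le(2n-1)\|e\|_\infty.\tag{4.2}$$

In case (a) with $e=0$, we have $z_1=t-\frac12$ and $z_{i+1}=2^{-i-1}-|z_i|$. Choose $z_n=\pm2^{-n-1}$, and work backward by $z_i=\pm(2^{-i-1}-z_{i+1})$, using the prescribed signs. Inductively $0<|z_i|<2^{-i}$, and $z_i$ is a multiple of $2^{-n-1}$ with the prescribed sign. Take $t=z_1+\frac12$. Under the stated bound on $e$, the right side of (4.2) is less than $2^{-n-1}$, so the signs persist.

In case (b) with $e=0$, we have $z_1=t-1$ and $z_{i+1}=z_i-2\pi_i(z_i)$. This map sends each of the three open thirds of $(-3^{1-i},3^{1-i})$ onto $(-3^{-i},3^{-i})$. Choose $z_n$ in its prescribed third, and take preimages in the prescribed thirds. Then $t=z_1+1\in(0,2)$, and (4.2) gives persistence. ∎

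To realize (4.1) with a symmetric matrix, let $0<\varepsilon\le\frac12$ and put
$$E=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n),\qquad S_{ii}=1,\qquad S_{ij}=2\varepsilon^{|i-j|}\quad(i\ne j).$$
Then $S\to I$ as $\varepsilon\to0$. The matrix $E^{-1}SE$ has ones on the diagonal and twos below it. Its strictly upper triangular part $U$ has entries $2\varepsilon^{2(j-i)}$, so $U\ge0$ entrywise and $\|U\|_\infty\le3\varepsilon^2$.

Suppose that vectors $\zeta,\nu,f$ and a scalar $\delta$ satisfy
$$E\nu=SE\zeta-tE\mathbf 1+E\beta+\delta f,\qquad\zeta_i=\pi_i(\zeta_i-\nu_i)\quad(1\le i\le n).\tag{4.3}$$
Multiplying by $E^{-1}$, we see that $z=\zeta-\nu$ solves (4.1) with
$$e=-U\zeta-\delta E^{-1}f.\tag{4.4}$$

**4.2. The quadratic program.** Let $1\le n<m$ and $q=m-n$. Write a vector in $\mathbb R^m$ as $y=(y',y'')$, with $y'\in\mathbb R^n$ and $y''\in\mathbb R^q$. For $p\in\mathbb R^n$ and $\omega>0$, define the symmetric matrix $Q$ by
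$$y^TQy=y'^TSy'+\omega\,\|y''+(p^Ty')\mathbf 1\|^2.\tag{4.5}$$
Differentiation shows that, for every $\xi\in\mathbb R^m$,
$$(Q\xi)'=S\xi'+p\,\mathbf 1^T(Q\xi)''.\tag{4.6}$$

THEOREM 4.1. *For all $m\ge2$ and $\kappa\ge1$, we have $N(m,\kappa)\ge2^{\lceil\rho m\rceil-1}$.*

*Proof.* Let $n=\lceil\rho m\rceil-1$, so that $n<\rho m<m$. We may assume $n\ge1$. Take $C_i$ and $\beta$ from Lemma 4.1(a). In (4.5) choose
$$\omega=\frac qm,\qquad p=\frac{\mathbf 1-E\mathbf 1}{q\theta},\qquad\theta=1-\varepsilon.\tag{4.7}$$

We first check the condition number. As $\varepsilon\to0$, the matrix $Q$ tends to the matrix $Q_0$ given by $S=I$ and $p=\mathbf 1/q$. The plane with orthonormal basis $(\mathbf 1,0)/\sqrt n$, $(0,\mathbf 1)/\sqrt q$ is invariant under $Q_0$, which acts on it as
$$\begin{pmatrix}1+n/m&\sqrt{nq}/m\\ \sqrt{nq}/m&1-n/m\end{pmatrix}.$$
This matrix has eigenvalues $1\pm\sqrt{n/m}$. Every other eigenvalue of $Q_0$ is $1$ or $1-n/m$, and lies between these two. Since $\sqrt{n/m}<(\kappa-1)/(\kappa+1)$, the condition number of $Q_0$ is less than $\kappa$.

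Fix $\varepsilon\le2^{-n-3}$ so small that $Q$ is positive definite with condition number at most $\kappa$. As $Q_{11}\ge1$, its least eigenvalue is at least $1/\kappa$. Now put
$$y^*=(\mathbf 1,\theta\mathbf 1),\qquad d=Qy^*+\delta(E\beta,0),\qquad\delta=\frac{\varepsilon^{n+2}}{6\kappa m}.$$

Let $\gamma=\delta t$ with $0<t<1$, and write $y(\gamma)=y^*-\delta\xi$. Equation (2.1) becomes
$$\mu/\delta=Q\xi-ty+(E\beta,0).\tag{4.8}$$
Since $y^*$ is feasible, $\mu^T\xi\le0$. Hence $\xi^TQ\xi\le(\sqrt m+1)\|\xi\|$, and so $\|\xi\|\le2\kappa\sqrt m$. In particular $\|y-y^*\|<\varepsilon$. Thus $y''$ is strictly inside its bounds and $y'>0$. It follows that $\mu''=0$, and that $\xi'$ and $\mu'$ are nonnegative and complementary.

The second block of (4.8) now gives $(Q\xi)''=ty''$. We insert this in (4.6) and use the identity
$$p\,\mathbf 1^T(y^*)''-(y^*)'=-E\mathbf 1.\tag{4.9}$$
The first block of (4.8) becomes
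$$\mu'/\delta=S\xi'-tE\mathbf 1+E\beta+\delta f,\qquad f=t\,(\xi'-p\,\mathbf 1^T\xi'').\tag{4.10}$$
So (4.3) holds with $\zeta=E^{-1}\xi'$ and $\nu=E^{-1}\mu'/\delta$.

It remains to bound the error (4.4). We have $\|f\|_\infty\le3\|\xi\|\le6\kappa\sqrt m$, so $\|\delta E^{-1}f\|_\infty\le\varepsilon^2$. Since $U$, $\zeta$, and $\beta$ are nonnegative, (4.1) and (4.4) give $z_i\le1+\varepsilon^2$. Hence $\|\zeta\|_\infty\le2$, and
$$\|e\|_\infty\le7\varepsilon^2\le2^{-n-2}/n .$$
By Lemma 4.1(a), $z$ takes all $2^n$ strict sign patterns as $t$ ranges over $(0,1)$. For $i\le n$ we have $s_i=-1$ when $z_i<0$ and $s_i=0$ when $z_i>0$. The path therefore has at least $2^n$ sign vectors. ∎

The solution of [BCQP] in this example is $y^*$, with multiplier $\delta(E\beta,0)$. It is nondegenerate in the sense of [8].

The example also has polynomial size for each fixed rational $\kappa>1$. In that case $\rho-n/m$ is at least a constant multiple of $1/m$, while $\|Q-Q_0\|=O(m\varepsilon)$. We can therefore take $\varepsilon=2^{-l}$ with an integer $l=O(m)$, and every entry of $Q$ and $d$ is then a rational number of $O(m^2)$ bits.

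COROLLARY 4.1. *Uniformly in $\kappa\ge1$, both $N(m,\kappa)$ and the largest number of pieces over the same instances are $2^{\rho m+O(\log^2m)}$. If $\kappa\ge m$, then*
$$2^{m-4}\le N(m,\kappa)\le1683\cdot2^m .$$

*Proof.* The first statement follows from Theorems 3.2 and 4.1 and Lemma 2.1. The second follows from Theorems 2.1 and 4.1 and from (3.6). ∎

## 5. Two related paths.

**5.1. Unequal bounds.** The closing section of [8] discusses bounds other than unit bounds. Replace the constraints of [PBCQP] by $|y_i|\le u_i$, keep the perturbation $\gamma I$, and let $s=-\operatorname{sign}\mu$ as before. The trivial bound $3^m$ is then of the correct order, even for Hessians close to the identity.

THEOREM 5.1. *For every $m\ge2$ and $\kappa>1$, there are bounds $u_i>0$, a vector $d$, and a positive definite $Q$ of condition number at most $\kappa$ whose path has at least $3^{m-1}$ sign vectors.*

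*Proof.* Let $n=m-1$, and take $C_i$ and $\beta$ from Lemma 4.1(b). In (4.5) choose $\omega=1$ and $p=-E\mathbf 1$, so that $Q\to I$ as $\varepsilon\to0$. Put
$$u_i=\delta\varepsilon^i3^{-i}\ \ (i\le n),\qquad u_m=2,\qquad y^*=(0,1),\qquad d=Qy^*+\delta(E\beta,0).$$
Then $y^*$ is feasible and satisfies (4.9).

For $\gamma=\delta t$ with $0<t<2$, write $y(\gamma)=y^*-\delta\xi$. As before, (4.8) and $\mu^T\xi\le0$ bound $\xi$ uniformly in $t$ and in $\delta\le1$. For small $\delta$ the last variable is therefore free, and (4.10) holds with $f$ bounded.

Put $\zeta=E^{-1}\xi'$ and $\nu=E^{-1}\mu'/\delta$. Then $\zeta_i\in C_i$. Moreover, $\nu_i>0$ only if $\zeta_i$ is the left endpoint of $C_i$, and $\nu_i<0$ only if it is the right endpoint. Thus (4.3) holds.

Choosing first $\varepsilon$ and then $\delta$ small makes the error (4.4) as small as we wish, uniformly in $t$. By Lemma 4.1(b), all $3^n$ combinations of positions of the $z_i$ occur. Since $\nu_i=\pi_i(z_i)-z_i$, they give distinct sign vectors. ∎

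**5.2. The Lasso.** In terms of its Gram matrix $Q$, the Lasso is the problem
$$\min_\mu\ \tfrac12\mu^TQ\mu-d^T\mu+\gamma\|\mu\|_1,\qquad\gamma>0 .$$
Its optimality conditions are (2.2) together with
$$Q\mu+\gamma y=d.\tag{5.1}$$
For a fixed sign vector of $\mu$, eliminating $y$ gives conditions that are linear in $(\mu,\gamma)$. They hold on an interval of $\gamma$, on which $\mu$ is affine. The path $\mu(\gamma)$ therefore has no more linear segments than sign vectors.

THEOREM 5.2. *Over all $d$ and all positive definite $Q$ of order $m\ge2$ and condition number at most $\kappa$, the largest number of linear segments of the Lasso path lies between*
$$2^{\lceil\rho m\rceil-1}\qquad\text{and}\qquad2^{\rho m+C'\log m\,\log(\kappa m)},$$
*where $C'$ is an absolute constant.*

*Proof.* (i) *Upper bound.* Scale $Q$ to have spectrum in $[1,\kappa]$. For distinct $a,b>0$, define $v$ and $w$ by (2.4) with the factor $1+a$ replaced by $a$. From (5.1) and (2.3),
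$$Qw+v=y(b),\qquad v_iw_i\ge0 .$$
This is (2.5) with $Q$ in place of $M_a$ and with $v$ and $w$ exchanged.

In the proof of Theorem 3.1, equation (2.5) enters only through (2.6), Lemma 3.1, and the derivation of (3.5) from the lower bound on $\Delta v^T\Delta w$. All three are symmetric in $v$ and $w$. Of the factor $1+a$, the remaining steps use only that it is positive and increasing. Hence Theorem 3.1 holds for every window in $(0,\infty)$ of the Lasso path.

Inequality (2.7) is no longer available, so we count the windows differently. We may assume $g=Q^{-1}d\ne0$. Write (5.1) as
$$Q^{-1}y+\mu/\gamma=g/\gamma.\tag{5.2}$$
The pair $(y,\mu/\gamma)$ satisfies (2.2), so (2.3) gives
$$\|y(a)-y(b)\|^2\le\kappa\sum_i\big(y_i(a)-y_i(b)\big)\Big(\frac{g_i}a-\frac{g_i}b\Big).\tag{5.3}$$
Also $\|Q^{-1}y\|\le\sqrt m$. Thus $|g_i|/\gamma>\sqrt m$ implies $y_i=\operatorname{sign}\mu_i=\operatorname{sign}g_i$.

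Put $h=1/(\kappa\sqrt{mR})$. Divide $(0,\infty)$ at the points
$$|g_i|/(jh),\qquad g_i\ne0,\quad 1\le j\le\lfloor\sqrt m/h\rfloor+1 .$$
There are at most $m(\kappa m\sqrt R+1)$ of them. On each resulting interval, including its positive finite endpoints, every index has either $y_i$ constant or $g_i/\gamma$ varying by at most $h$. By (5.3), $y$ varies there by at most $\kappa\sqrt m\,h=R^{-1/2}$. So all these intervals except the two outer ones are windows.

On the unbounded interval, multiplying (5.2) by $y^T$ gives $\|y\|\le\kappa\|g\|/\gamma\le R^{-1/2}<1$, so $\mu=0$. On the interval next to zero, $y_i$ and $\operatorname{sign}\mu_i$ are constant whenever $g_i\ne0$. Then $y$ is constant by (5.3), and the remaining signs are constant by (5.2). Each outer interval thus has one sign vector. Since $\log R=O(\log(\kappa m))$, Theorem 3.1 gives the upper bound.

(ii) *Lower bound.* Use $n$, $\beta$, and $Q$ from the proof of Theorem 4.1, but with $\theta=1$ in (4.7). The limit $Q_0$ is unchanged, so $\varepsilon$ can be fixed in the same way. Put
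$$\mu^*=(0,\mathbf 1),\qquad d=Q\mu^*+\mathbf 1-\delta(E\beta,0),$$
with $0<\delta<\frac12$. For $\gamma=1-\delta t$ with $0<t<1$, write $\mu(\gamma)=\mu^*+\delta\xi$. Then (5.1) becomes
$$\gamma(\mathbf 1-y)/\delta=Q\xi-t\mathbf 1+(E\beta,0).$$
The pair $(\mathbf 1,\mu^*)$ satisfies (2.2), so $\xi^T(\mathbf 1-y)\le0$ by (2.3). Hence $\|\xi\|\le2\kappa\sqrt m$. For small $\delta$ it follows that $\mu''>0$, $y''=\mathbf 1$, and $y'>0$. In particular, $\xi'$ and $\mathbf 1-y'$ are nonnegative and complementary.

By (4.6), the relations (4.3) now hold with $f=0$, $\zeta=E^{-1}\xi'$, and $\nu=\gamma E^{-1}(\mathbf 1-y')/\delta$. As in Theorem 4.1, $\|e\|_\infty\le7\varepsilon^2$, and $z$ takes all $2^n$ strict sign patterns. By continuity, each of the $2^n$ supports of $\mu'$ occurs on an open interval. An affine function that vanishes on an open interval vanishes identically, so there are at least $2^n$ linear segments. ∎

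## 6. Summary and concluding remarks.

The count of $3^m$ sign vectors that underlies the finiteness argument of [8] can be reduced to $O(2^m)$ in general, and to $2^{\rho m+O(\log^2m)}$ when the condition number is at most $\kappa$. Neither the order of the first bound nor the coefficient $\rho$ in the second can be improved. No fixed bound $\kappa>1$ on the condition number makes the worst-case path short, even when the final solution is nondegenerate. If $\kappa$ varies with $m$, the worst case is quasi-polynomial exactly when $(\kappa-1)\sqrt m$ is bounded by a power of $\log m$.

Two questions about lower-order factors remain open. We do not know whether the term $O(\log^2m)$ can be replaced by $O(\log m)$. For unrestricted $\kappa$, we have placed the largest number of pieces only between constant multiples of $2^m$ and $m^22^m$.

## REFERENCES

[1] D. I. Clark and M. R. Osborne, *Finite algorithms for Huber's M-estimator*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 72–85.

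[2] Y. Fathi, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Math. Programming, 17 (1979), pp. 335–344.

[3] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

[4] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[5] P. J. Huber, *Robust Statistics*, John Wiley, New York, 1981.

[6] L. V. Kantorovich, *Functional analysis and applied mathematics*, Uspekhi Mat. Nauk, 3 (1948), no. 6, pp. 89–185.

[7] Y. Li and Y. Singer, *The well-tempered Lasso*, in Proc. 35th International Conference on Machine Learning, 2018; arXiv:1806.03190.

[8] K. Madsen, H. B. Nielsen, and M. Ç. Pınar, *A finite continuation algorithm for bound constrained quadratic programming*, SIAM J. Optim., 9 (1998), pp. 62–83.

[9] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proc. 29th International Conference on Machine Learning, 2012; arXiv:1205.0079.

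[10] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[11] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Math. Programming Stud., 25 (1985), pp. 13–27.
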